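# Equilibrium points and cluster labeling of Gaussian kernel supports in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector clustering and equilibrium point classifiers depend on the level sets of $g(x)=\sum_{i=1}^n\beta_i\exp(-\|x-x_i\|^2/2)$, where the weights are positive and sum to one. We give a randomized algorithm that computes the level at which any two points join the same cluster. It has relative error $1/\mathrm{poly}(n)$ at all levels above $1/\mathrm{poly}(n)$, which include the level chosen by support vector data description. In every dimension, its running time is $n^{O(\log\log n)}$ times a polynomial in the input length. We also maximize $g$ to relative error $\nu$ in time $(2+\log(n/\nu))^{O(\log n)}$ times a polynomial. Under the randomized exponential time hypothesis, neither problem can be solved to inverse polynomial error in time $n^{o(\log\log n)}$. The exponent is therefore optimal up to a constant factor under that hypothesis.

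**Keywords:** Support vector data description, Cluster labeling, Equilibrium points, Kernel density estimation, Exponential time hypothesis

# Chapter 1. Introduction

## 1.1 Problem Description: Cluster Labeling

Support vector data description (SVDD) [25] encloses data in a sphere in a kernel space. Scale the Gaussian kernel so that $K(x,x')=e^{-\|x-x'\|^2/2}$, and let $\phi$ be its feature map. If the support vectors are $x_1,\dots,x_n\in\mathbb R^d$ and the center is $\boldsymbol a=\sum_i\beta_i\phi(x_i)$, the support function is

$$f(x)=\|\phi(x)-\boldsymbol a\|^2=1+\|\boldsymbol a\|^2-2g(x),\qquad g(x)=\sum_{i=1}^n\beta_iK(x,x_i).$$

The clusters are the connected components of $\{f\le r\}$, or equivalently of $\{g\ge t\}$ [3]. Deciding which points share a component is called *cluster labeling*. With equal weights, solving it at all levels gives the cluster tree of a kernel density estimate.

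## 1.2 The Cost of Equilibrium-Based Methods

Park [23] builds a differentially private multi-class classifier on this structure. The method perturbs the support function, runs gradient descent to its equilibrium points (EPs), and labels the EPs by a noisy vote. In high dimension too few samples reach each EP, so EPs are merged according to their coordinates.

The merging prescribed by the support function itself is by connectivity of level sets. Lee and Lee [15] showed that the stable EPs and the saddles between them determine this connectivity. However, local search may miss a saddle, and one missed saddle can split a cluster. Exhaustive search takes time exponential in the dimension. We ask whether that cost is necessary.

## 1.3 Research Motivation and Contribution

Let $B$ be the bit length of the input and let $n\ge2$. Our results are as follows.

- **Cluster labeling (Theorem 5.4).** The levels above $\tau$ at which clusters merge can be computed to relative error $\nu$ in randomized time $(B/\nu)^{O(1)}L^{O(L)}$, where $L=\lceil\ln(1/\tau)\rceil+10$. At the SVDD level this is $(B/\nu)^{O(1)}n^{O(\log\log n)}$.
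- **The deepest EP (Theorem 4.4).** A point maximizing $g$ to relative error $\nu$ can be found in randomized time $B^{O(1)}(2+\log(n/\nu))^{O(\log n)}$. This is quasi-polynomial even for exponentially small $\nu$.
- **Optimality (Theorem 7.1).** Under the randomized exponential time hypothesis, neither task has an $n^{o(\log\log n)}$ algorithm at inverse polynomial error.

The starting observation is that, wherever $g\ge\tau$, the function $\ln g$ is strongly concave in all but $O(L)$ directions. These directions vary from point to point. We find the relevant neighborhoods by a random walk and eliminate the concave directions in each. We then show that a small random tilt makes the EPs so well conditioned that plain ascent recovers their connections.

The results concern connectivity of level sets, up to an error in the level. We do not compute exact basins of the gradient flow, and the constants are too large for direct practical use.

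## 1.4 Organization of the Paper

Chapter 2 reviews earlier work and Chapter 3 gives preliminaries. Chapter 4 locates the EPs, and Chapter 5 connects them. Chapter 6 treats two inference scenarios. Chapter 7 proves the lower bound, and Chapter 8 concludes.

# Chapter 2. Literature Review

## 2.1 Cluster labeling

Ben-Hur et al. [3] join two points when the segment between them stays in the level set. Lee and Lee apply this test to stable EPs [14], and later replace it by a graph of stable EPs and saddles [15]. We construct the graph of [15], with a guarantee that no relevant saddle is missed.

For density estimates, Chaudhuri and Dasgupta [5] point to the difficulty of computing level sets of Gaussian mixtures and study a different estimator. Stuetzle and Nugent [24] approximate the tree by a graph on the sample, and Wang and Hu [26] search for saddles by repeated Newton runs. Majumdar [18] proves hardness results for clustering with general polynomial densities. We know of no earlier algorithm with our guarantee and a running time subexponential in $\min(d,n)$.

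## 2.2 Equilibrium points of Gaussian sums

A sum of $n$ Gaussian kernels can have exponentially many critical points [8]. Lee, Li, Musco, Phillips and Tai [16] approximate its maximum using polynomial approximation, real algebraic algorithms and random projection. In high dimension they obtain a constant factor in time $O(nd)+(\log n)^{O(\log^3n)}$, with an exponent that grows polynomially in $1/\nu$. We also reduce to polynomial systems, but our dimension reduction is local and exact. Private estimation of modes is studied in [4].

Several ideas below come from elsewhere. Enumeration over a few large eigendirections appears in [1], and the structure of exponential families with gradients of low complexity appears in [9]. Lemma 4.3 is a Lyapunov–Schmidt reduction. Lemma 5.1 is a quantitative transversality statement in the spirit of Yomdin [28] and Donaldson [6]. Escaping saddles by curvature is standard [21]. The lower bound groups variables as in [17] and uses exponentially small oscillations on a plateau, as in [13].

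# Chapter 3. Preliminaries

## 3.1 Kernel supports

The points $x_i$ and the weights $\beta_i>0$ are rational, and $\sum_i\beta_i=1$.

**Definition 3.1.** *(Merge height [10]) Let $H(x,x')$ be the supremum, over paths from $x$ to $x'$, of the minimum of $g$ on the path.*

For $t>0$, the inequality $H(x,x')\ge t$ holds exactly when $x$ and $x'$ lie in one component of the compact set $\{g\ge t\}$.

**Definition 3.2.** *(Equilibrium point) An EP of a smooth function is a zero of its gradient. Its index is the number of positive eigenvalues of the Hessian. A nondegenerate EP is stable if its index is 0, and is a transition point if its index is 1.*

Put $\Phi=\ln g$. Given $x$, draw an index $I$ with probabilities $p_x(i)=\beta_iK(x,x_i)/g(x)$. Write $\xi=x_I-x$, $m(x)=\mathbb E_xx_I$ and $\Sigma(x)=\mathrm{Cov}_x(x_I)$. Expanding the square gives

$$\Phi(x+z)=\Phi(x)-\tfrac12\langle z,z\rangle+\ln\mathbb E_xe^{\langle\xi,z\rangle}.\tag{3.1}$$

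Hence $\nabla\Phi(x)=m(x)-x$ and $\nabla^2\Phi=\Sigma-I\succeq-I$. The definition of $p_x$ and Jensen's inequality give

$$\mathbb E_xe^{\|\xi\|^2/2}=e^{-\Phi(x)},\qquad \operatorname{tr}\Sigma(x)\le\mathbb E_x\|\xi\|^2\le-2\Phi(x).\tag{3.2}$$

Throughout, $L\ge10$ is an integer, and

$$M=10^5L^2,\qquad r_0=M^{-3}.$$

**Lemma 3.3.** *(Analyticity) If $\Phi(c)\ge-3L$, then $\Phi$ extends holomorphically to the complex ball of radius $1/M$ about $c$. On that ball, $\Phi$ and its first three derivatives have norm at most $M$.*

**Proof** Let $R=1/(10\sqrt L)$ and $\lambda=R/\sqrt{6L}$. Since $R\|\xi\|\le\lambda\|\xi\|^2/2+R^2/(2\lambda)$, Jensen's inequality and (3.2) give $\mathbb E_ce^{R\|\xi\|}\le e^{R\sqrt{6L}}<1.3$. Thus $|\mathbb E_ce^{\langle\xi,z\rangle}-1|<0.3$ for complex $\|z\|\le R$. Reading $\langle\cdot,\cdot\rangle$ bilinearly, (3.1) defines an extension with $|\Phi(c+z)-\Phi(c)|\le1$. On the ball of radius $R/2$, Cauchy's estimates bound the $j$th derivative by $(2j/R)^j$. This is at most $M$ for $j\le3$. ∎

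## 3.2 Tools and model of computation

**Property 1.** *(Sample points [2, Chapter 13]) Let $Z\subset\mathbb R^k$ be a bounded set defined by $s$ polynomial inequalities of degree at most $D\ge2$, with rational coefficients of bit length $B'$. In time $(B't)^{O(1)}(sD)^{O(k)}$ one can compute, to accuracy $2^{-t}$, a finite subset of $Z$ that meets every connected component.*

**Property 2.** *(Sign vectors [27], [19, Section 6.2]) A family of $s\ge k$ polynomials of degree at most $D$ on $\mathbb R^k$ takes at most $(50Ds)^k$ sign vectors in $\{-1,0,1\}^s$.*

**Property 3.** *(Morse theory [20, Section 3]) Let $\Psi$ be smooth, with $\{\Psi\ge t_0\}$ compact and all EPs in this set nondegenerate. As $t>t_0$ decreases, the homotopy type of $\{\Psi\ge t\}$ changes only at critical values. There, one $j$-cell is attached for each EP of index $j$, along its ascending directions.*

Running times count bit operations. Each real quantity below can be computed to $t$ bits in time polynomial in $t$ and the length of its arguments. Random variables are sampled to the precision needed. Numerical comparisons have margins, so either outcome is acceptable near a threshold.

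# Chapter 4. Locating equilibrium points of the support function

## 4.1 Covering the equilibrium points

We want to cover the set

$$T=\{x:\Phi(x)\ge-L,\ \|\nabla\Phi(x)\|\le r_0/10\}$$

by few small balls. Algorithm 1 does this by guessing its way toward an unknown point of $T$. It works because the less likely a useful direction is, the more progress it makes.

> **Algorithm 1** Random search walk
>
> 1. Let $x$ be a uniformly chosen $x_i$. Let $\hat r$ be a uniformly chosen power of two in $[r_0/2,\sqrt{2L}]$.
> 2. Repeat $J=\lceil1600L(3\ln(2L/r_0^2)+1)\rceil$ times:
>    - Draw an integer $a\ge1$ with probability $2^{-a}$.
>    - By a fair coin, set $v=\nabla\Phi(x)$ or draw $v=\xi$ from $p_x$.
>    - Stop if $a>30\sqrt L$, $\|v\|<r_0/20$ or $\Phi(x)<-4L$.
>    - With a random sign, set $x\leftarrow x\pm\frac{a\hat r}{80\sqrt L}\frac{v}{\|v\|}$.
>    - With probability $1/2$, halve $\hat r$.
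> 3. Return all visited points.

**Lemma 4.1.** *(Useful directions) Let $x^*\in T$, let $r=\|x^*-x\|\in[r_0,\sqrt{2L}]$, and put $u=(x^*-x)/r$. At least one of the following holds.*

*(a) $|\langle\nabla\Phi(x),u\rangle|\ge\max\{r/10,\ \|\nabla\Phi(x)\|/(40\sqrt L)\}$.*

*(b) For some integer $a\ge1$, $\Pr_x\big[\|\xi\|\le10\sqrt L,\ |\langle\xi,u\rangle|\ge a/3\big]\ge e^{-4a^2}$.*

**Proof** Since $\nabla^2\Phi\succeq-I$, we have $\Phi\ge-3L$ on the segment from $x$ to $x^*$. By (3.2), $\|\Sigma\|\le6L$ there. Put $Z=\langle\xi,u\rangle$ and $\Lambda(t)=\ln\mathbb E_xe^{tZ}$. By (3.1),

$$\Lambda'(0)=\langle\nabla\Phi(x),u\rangle,\qquad 0.9r\le\Lambda'(r)\le1.1r,\qquad\Lambda''(t)=u^\top\Sigma(x+tu)u.$$

Suppose first that $s=|\Lambda'(0)|\ge r/10$. Using $\|\Sigma u\|^2\le6L\,u^\top\Sigma u$ and Cauchy–Schwarz,

$$\|m(x^*)-m(x)\|\le\int_0^r\sqrt{6L\Lambda''(t)}\,dt\le\sqrt{6Lr(\Lambda'(r)-\Lambda'(0))}\le\sqrt{720L}\,s.$$

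Also $\|m(x^*)-x\|\le1.1r\le11s$. Thus $\|\nabla\Phi(x)\|\le40\sqrt L\,s$, which gives (a).

Now suppose $|\Lambda'(0)|<r/10$. Convexity gives $\Lambda(2r)\ge r\Lambda'(0)+r\Lambda'(r)\ge0.8r^2$. From $e^y\le1+y+y^2e^{|y|}/2$ we obtain

$$e^{0.8r^2}\le1+0.2r^2+2r^2\,\mathbb E_x[Z^2e^{2r|Z|}].$$

Since $e^y-1\ge ye^{y/2}$ for $y\ge0$, the expectation is at least $0.3e^{0.4r^2}$. By (3.2), the event $\|\xi\|>10\sqrt L$ contributes at most

$$e^{3L}\sup_{t\ge10\sqrt L}t^2e^{3\sqrt L\,t-t^2/2}=100Le^{-17L}<0.05.$$

Using $2r|Z|\le0.4r^2+2.5Z^2$, we conclude that

$$\mathbb E_x\big[Z^2e^{2.5Z^2};\ \|\xi\|\le10\sqrt L\big]\ge0.25.$$

The event $|Z|<1/3$ contributes less than $0.15$. If (b) failed, the remainder would be at most

$$\sum_{a\ge1}\tfrac19(a+1)^2e^{2.5(a+1)^2/9-4a^2}<0.03,$$

a contradiction. ∎

**Theorem 4.2.** *(Cover) In randomized time $B^{O(1)}L^{O(L)}$ one can compute a set $\mathcal N$ of $n^{O(1)}L^{O(L)}$ centers. Each center satisfies $\Phi(c)\ge-2L$ and $\|\nabla\Phi(c)\|\le6Mr_0$. With probability at least $0.99$, every point of $T$ is within $4r_0$ of a center.*

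**Proof** Fix $x^*\in T$, and let $r$ denote the current distance from the walk to $x^*$. By (3.2), some $x_i$ is within $\sqrt{2L}$ of $x^*$. With probability $\Omega(1/(n\log L))$, the walk starts there with either $r<r_0$ or $r/2<\hat r\le r$.

Suppose $r\ge r_0$ and $r/2<\hat r\le r$. Take $a$ from Lemma 4.1, with $a=1$ in case (a). Then $a\le30\sqrt L$, so $\alpha=a/(40\sqrt L)\le3/4$. With probability at least $2^{-a-2}e^{-4a^2}$, the walk draws this $a$ and moves in a unit direction $e$ with $\langle e,u\rangle\ge\alpha$. No stopping rule applies in that event.

The step length lies in $(\alpha r/4,\alpha r/2]$. The new distance $r'$ therefore satisfies

$$r'\ge5r/8,\qquad r'^2\le(1-7\alpha^2/16)r^2.$$

Allowing for rounding, we use only $r'\ge r/2$ and $r'^2\le e^{-\alpha^2/3}r^2$. One of the two choices for the new $\hat r$ restores $r'/2<\hat r\le r'$. Call a step *good* if all these choices are made. Its conditional probability is at least $e^{-7a^2}$.

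Along any sequence of good steps, up to the first time $r<r_0$, we have $\sum\alpha^2\le3\ln(2L/r_0^2)+1$. Hence $\sum a^2\le J$, and there are at most $J$ steps. Induction on the unused part of this budget shows that all steps are good with probability at least $e^{-7J}$. Since $J=O(L\log L)$, one walk comes within $r_0$ of $x^*$ with probability at least an explicit $p=n^{-1}L^{-O(L)}$.

Let $T_0\subset T$ be a maximal set with pairwise distances greater than $3r_0$. One walk comes within $r_0$ of at most $J+1$ points of $T_0$, so $|T_0|\le(J+1)/p$. Run $\lceil p^{-1}\ln(100(J+1)/p)\rceil$ walks. With probability at least $0.99$ they come within $r_0$ of every point of $T_0$, and hence within $4r_0$ of every point of $T$.

Finally, discard visited points that fail the two stated inequalities. By Lemma 3.3, a point within $4r_0$ of $T$ has $\Phi\ge-L-1$ and $\|\nabla\Phi\|\le5Mr_0$, so it is retained. ∎

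## 4.2 Eliminating the concave directions

Fix $c\in\mathcal N$ and put $k=\min(d,40L)$. Since $\operatorname{tr}\Sigma(c)\le4L$, all eigenvalues after the $k$th are at most $1/10$. An approximate eigendecomposition therefore gives a $k$-dimensional subspace $V$ with

$$\|\Pi^\perp\Sigma(c)\|\le1/8,$$

where $\Pi$ and $\Pi^\perp$ are the orthogonal projections onto $V$ and $V^\perp$. In orthonormal coordinates on $V$, let $Y=[-5r_0,5r_0]^k$.

**Lemma 4.3.** *(Local model) Let $b\in\mathbb R^d$ satisfy $\|\Pi^\perp b\|\le r_0$, and put $G=\nabla\Phi+b$. There is a 2-Lipschitz map $X:Y\to\mathbb R^d$, depending on $b$ only through $\Pi^\perp b$, with these properties.*

*(i) $G(X(y))=F(y)+\Pi b$, where $F(y)=\Pi\nabla\Phi(X(y))$.*

*(ii) If $\|x-c\|\le5r_0$ and $y=\Pi(x-c)$, then $\|X(y)-x\|\le2\|G(x)\|$ and $\|G(X(y))\|\le3M\|G(x)\|$.*

*(iii) For $0<\theta<1$, both $F$ and $\Phi\circ X$ are within $\theta$ on $Y$ of rational polynomials of degree $(L+\ln\frac1\theta)^{O(1)}$. These are computable in time $B^{O(1)}(L+\ln\frac1\theta)^{O(L)}$.*

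**Proof** Let $\rho=1/(8M)$ and $A(z)=\Pi^\perp(z+G(c+z))$. For complex $\|z\|\le\rho$, Lemma 3.3 gives

$$\|A'(z)\|=\|\Pi^\perp(I+\nabla^2\Phi(c+z))\|\le\tfrac18+M\rho=\tfrac14.\tag{4.1}$$

Also $\|A(0)\|\le7Mr_0\le\rho/4$. Take $y$ in the complexification of $V$ with $\|y\|\le\rho/2$. Then $w\mapsto A(y+w)$ is a contraction of the ball $\|w\|\le\rho/2$ in the complexification of $V^\perp$.

Its fixed point $w(y)$ is holomorphic in $y$, being a uniform limit of holomorphic iterates. It is real for real $y$, and it is $1/3$-Lipschitz by (4.1). Set $X(y)=c+y+w(y)$. The fixed point equation says $\Pi^\perp G(X(y))=0$, which proves (i).

If $x=c+y+w$, then $\|w-A(y+w)\|\le\|G(x)\|$. Hence $\|w-w(y)\|\le\frac43\|G(x)\|$. Since $G$ is $M$-Lipschitz on the ball, (ii) follows.

Both functions in (iii) are holomorphic and bounded by $M$ for $\|y\|<\rho/2$, and $Y$ lies in the ball of radius $\rho/4$. Their Taylor polynomials of degree $D$ thus have error at most $M2^{-D}$ on $Y$. Interpolation on the product grid of $D+1$ Chebyshev nodes per coordinate reproduces these polynomials, and has operator norm at most $(D+1)^k$. Its error is at most $2M(D+1)^k2^{-D}$, which is below $\theta/2$ for some $D=O(L\log L+\log\frac1\theta)$.

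We evaluate $X$ at the $(D+1)^k$ nodes by iterating the contraction, interpolate, and round the coefficients. The total degree is at most $kD$. ∎

**Theorem 4.4.** *(Deepest equilibrium point) Let $n\ge2$ and $0<\nu<1$. In time $B^{O(1)}(2+\log(n/\nu))^{O(\log n)}$, a randomized algorithm finds $x$ such that $g(x)\ge e^{-\nu}\max g$ with probability at least $0.99$.*

**Proof** Take $L=\lceil\ln n\rceil+10$ and $b=0$. A maximizer $x^*$ has $g(x^*)\ge\max_i\beta_i\ge1/n$, so it lies in $T$. If the cover succeeds, Lemma 4.3(ii) gives $x^*=X(y^*)$ for some center and some $y^*\in Y$.

For each center, approximate $\Phi\circ X$ within $\nu/8$. Maximize the polynomial over $Y$ within $\nu/8$, by bisection on its value and Property 1. Return the best of the resulting points $X(y)$. The loss in $\Phi$ is at most $3\nu/8$ before rounding. The running time follows from Theorem 4.2 and Lemma 4.3(iii). ∎

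Because $\nabla^2\Phi\succeq-I$, the returned point satisfies $\|\nabla\Phi(x)\|\le\sqrt{2\nu}$. Thus a point with exponentially small gradient can be found in quasi-polynomial time. For general smooth objectives on a box, the corresponding problem is CLS-complete [11].

# Chapter 5. Cluster labeling utilizing equilibrium points

Fix $\tau,\nu\in(0,1)$ and $L=\lceil\ln(1/\tau)\rceil+10$. Assume that the cover has succeeded and that the subspaces $V$ have been chosen. The method has three phases: (I) tilting $\Phi$, (II) listing the EPs of the tilted function, and (III) joining them by ascent.

## 5.1 Phase I: Tilting the support function

Let $\Omega=\{\Phi>-L\}$. By (3.2), $\Omega$ lies in the union of the open balls of radius $L$ about the $x_i$. Each component of this union has diameter at most $2nL$. Choose one data point in each component, and let $o(x)$ be the one chosen for the component of $x$.

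Draw $b\sim N(0,\sigma^2I)$ with $\sigma=\nu r_0/(400nd)$. On $\Omega$, define

$$\Psi(x)=\Phi(x)+\langle b,x-o(x)\rangle,\qquad G=\nabla\Psi=\nabla\Phi+b.$$

By Markov's inequality, with probability at least $0.99$,

$$\|b\|\le\nu r_0/(40n),\qquad\text{and hence }|\Psi-\Phi|\le\nu/10\text{ on }\Omega.\tag{5.1}$$

**Lemma 5.1.** *(Conditioning) There is a computable $\eta\le\sigma$ with $1/\eta=(B/\nu)^{O(1)}L^{O(L)}$ such that the following holds with probability at least $0.98$. The bounds (5.1) hold, and at every $x\in\Omega$ with $\|G(x)\|\le\eta^2$, the Hessian has no eigenvalue in $[-\eta,\eta]$.*

**Proof** Assume (5.1), and suppose $x$ violates the conclusion, with eigenvalue $\lambda$ and unit eigenvector $e$. Then $x\in T$, so $x$ is within $4r_0$ of a center $c$. For $|t|\le\eta$, Taylor's theorem gives

$$\|G(x+te)\|\le2\eta^2+M\eta^2/2\le M\eta^2.$$

Let $\tilde F$ be the polynomial map of Lemma 4.3(iii) with accuracy $\eta^2$, and let $D$ bound its degree. At every point $y=\Pi(x+te-c)$ of the projected segment, that lemma gives

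$$\|\tilde F(y)+\Pi b\|\le\theta:=4M^2\eta^2.\tag{5.2}$$

By (4.1), $|1+\lambda|\,\|\Pi^\perp e\|\le1/4$, so $\|\Pi e\|\ge1/2$. Some coordinate $y_j$ therefore sweeps an interval of length at least $\eta/k$. Consequently (5.2) holds at a point of a hyperplane $y_j=l\eta/k$ with $l\in\mathbb Z$. At most $k/\eta$ such hyperplanes meet $Y$.

We now bound the probability of this event for one center and one hyperplane $P$. Condition only on $\Pi^\perp b$, with $\|\Pi^\perp b\|\le r_0$. This fixes $\tilde F$, while $\Pi b$ remains Gaussian with covariance $\sigma^2I$.

Tile $V$ by cubes of side $\sigma$. Divide one tile into $\ell^k$ equal half-open cells, where $\ell=\lfloor\sigma/\theta\rfloor$, and add one layer of cells around it. Our choice of $\eta$ will ensure $\ell\ge1$. Which of these cells contains $\tilde F(y)$ is determined by the signs of $k(\ell+3)$ polynomials on $P\cong\mathbb R^{k-1}$. By Property 2, $\tilde F(P)$ meets at most $(200kD\ell)^{k-1}$ cells.

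Each cell has side at least $\theta$. Hence the fraction of the tile lying within $\theta$ of $\tilde F(P)$ is at most

$$3^k(200kD)^{k-1}/\ell.$$

The sum over all tiles of the tile volume times the largest Gaussian density on the tile is at most $2^k$. So (5.2) holds somewhere on $P$ with probability at most $(2kD)^{O(k)}\theta/\sigma$.

A union bound over centers and hyperplanes gives a failure probability of at most

$$|\mathcal N|\,\big(L+\ln\eta^{-2}\big)^{O(L)}\,\eta/\sigma\ \le\ |\mathcal N|\,L^{O(L)}\sqrt\eta/\sigma.$$

Here we used $(L+t)^{CL}\le(4CL)^{CL}e^{t/4}$, valid for $C\ge1$ and $t\ge0$. Taking $\eta=(\sigma/|\mathcal N|)^2L^{-C'L}$ with a large absolute constant $C'$ makes this at most $0.01$. (If $\mathcal N$ is empty, so is $\Omega$, and there is nothing to prove.) ∎

From now on we assume the conclusion of Lemma 5.1. Put $\omega=\eta/M$ and $\zeta=\omega^{10}$.

Suppose $x\in\Omega$ and $\|G(x)\|\le\eta^2/(4M)$. On the ball of radius $\omega/2$ about $x$, the Hessian changes by at most $\eta/2$. Thus $z\mapsto z-\nabla^2\Phi(x)^{-1}G(z)$ maps this ball to itself and is a $1/2$-contraction. It follows that the ball contains exactly one zero $s$ of $G$, that the Hessian has constant signature on it, and that

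$$\|z-s\|\le2\|G(z)\|/\eta\qquad\text{throughout the ball.}\tag{5.3}$$

In particular, distinct EPs of $\Psi$ are more than $\omega/2$ apart.

## 5.2 Phase II: Listing the equilibrium points

**Lemma 5.2.** *(Enumeration) In time $(B/\nu)^{O(1)}L^{O(L)}$ one can list distinct EPs of $\Psi$, each to accuracy $\omega^9$ and with its index, including all those with $\Psi\ge-L+3$.*

**Proof** For each center, compute a rational polynomial map $\tilde G$ within $\zeta$ of $G\circ X$ on $Y$. Apply Property 1 to

$$Z=\{y\in Y:\|\tilde G(y)\|^2\le\zeta^2\}.$$

Map the sample points through $X$, and retain the images with $\Phi\ge-L+1$. With sufficiently fine rounding, each has $\|G\|\le3\zeta$. By (5.3), it is within $6\zeta/\eta\le\omega^9$ of an EP.

Conversely, let $s$ be an EP with $\Psi(s)\ge-L+3$. It lies in $T$, so $s=X(y)$ for some center and some $y\in Z$. The image of the component of $Z$ containing $y$ is connected, contains $s$, and has $\|G\|\le2\zeta$. By (5.3) it cannot meet the sphere of radius $\omega/2$ about $s$, and so lies within $4\zeta/\eta$ of $s$. Hence $s$ is represented in the list.

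Separation of the EPs allows us to remove duplicates. The eigenvalue gap allows us to read off the indices. The time bound follows from $(L+\ln\frac1\zeta)^L\le L^L/\zeta$. ∎

## 5.3 Phase III: Connecting the equilibrium points

> **Algorithm 2** Ascent from $x$
>
> Repeat the following, rounding each new point to accuracy $\zeta/M$.
>
> 1. If $\|G(x)\|\ge\omega^3$, move to $x+G(x)$. This move is also allowed when $\|G(x)\|\ge\omega^3/2$.
> 2. Otherwise, if the Hessian has a positive eigenvalue, find a unit vector $e$ with $e^\top\nabla^2\Phi(x)e\ge0.9\eta$ and move to $x+\omega e$.
> 3. Otherwise, return the nearest listed EP.

**Lemma 5.3.** *(Ascent) If $\Psi(x)\ge-L+4$, Algorithm 2 returns a stable EP within $O(L\omega^{-6})$ steps. This EP is joined to $x$ by a path on which $\Psi\ge\Psi(x)-2\omega^5$.*

**Proof** In step 1, the bound $\nabla^2\Psi\succeq-I$ gives

$$\Psi(x+tG(x))\ge\Psi(x)+(t-t^2/2)\|G(x)\|^2\qquad(0\le t\le1).$$

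This holds for as long as the segment stays in $\Omega$, and by (5.1) it prevents the segment from reaching $\partial\Omega$.

In step 2, Lemma 5.1 shows that a suitable $e$ exists. For $0\le t\le\omega$,

$$\Psi(x+te)-\Psi(x)\ge-\omega^3t+0.45\eta t^2-Mt^3/6\ge-\omega^3t+\eta t^2/4.$$

The right side is always at least $-\omega^5$, and is at least $\omega^3$ at $t=\omega$.

Each step thus gains at least $\omega^6/10$ after rounding. Since $\Psi\le1$, this bounds the number of steps. At step 3 the Hessian is negative definite. By (5.3), a stable EP lies within $\omega^2$ of the current point, in a ball on which $\Psi$ is concave. The segment to it is ascending, and it is the nearest listed EP. ∎

We now form a weighted graph $\Gamma$ whose vertices are the listed stable EPs. Let $s$ be a transition point with $\Psi(s)\ge-L+5$, and let $e$ be a unit eigenvector for its positive eigenvalue. Taylor's theorem gives

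$$\Psi(s\pm te)\ge\Psi(s)+\eta t^2/3\qquad(0<t\le\omega).\tag{5.4}$$

The eigenvalue is separated from the others by at least $2\eta$. So the list determines the two points $s\pm\omega e$ to accuracy $\omega^8$. Run Algorithm 2 from both points, and join the two results by an edge of weight $\Psi(s)$, computed within $\nu/10$.

**Theorem 5.4.** *(Cluster labeling) Let $\tau,\nu\in(0,1)$ and $L=\lceil\ln(1/\tau)\rceil+10$. A randomized algorithm builds $\Gamma$ in time $(B/\nu)^{O(1)}L^{O(L)}$. With probability at least $0.97$, simultaneously for all rational $x,x'$, the graph yields an estimate $\hat H(x,x')$ with*

$$e^{-\nu}\le\frac{\hat H(x,x')}{\max\{H(x,x'),\tau\}}\le e^{\nu}.$$

*Each estimate takes the same time bound, with $B$ including the length of the query.*

**Proof** The probability and time bounds follow from Theorem 4.2 and Lemmas 5.1–5.3. A run that exceeds the time bound is aborted.

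For $t\ge-L+1$, the set $S_t=\{x\in\Omega:\Psi(x)\ge t\}$ is compact by (5.1). We claim that, for regular $t\ge-L+6$, two stable EPs in $S_t$ lie in the same component exactly when they are joined in $\Gamma$ through transition points in $S_t$.

Decrease $t$ and apply Property 3. A 0-cell creates a component and corresponds to a vertex. A cell of dimension at least two has connected boundary and does not change the components. A 1-cell at $s$ joins the two local components of $\{\Psi>\Psi(s)\}$, and the two segments in (5.4) enter these components. The gain $\eta\omega^2/3$ exceeds the losses from rounding and from Lemma 5.3, so both ascents stay strictly above $\Psi(s)$. The edge of $s$ therefore joins the same components as the 1-cell. This proves the claim.

To answer a query, return $\tau$ if $\Phi(x)$ or $\Phi(x')$ is below $-L+8$. This is correct because $\ln\tau\ge-L+10$. Otherwise, ascend to vertices $v,v'$. Let $W$ be the largest possible minimum edge weight on a path between them, with $W=+\infty$ if $v=v'$ and $W=-\infty$ if there is no path. Return

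$$\hat H(x,x')=\max\big\{\tau,\ \min\{g(x),g(x'),e^W\}\big\}.$$

Let $h$ be the merge height of $\Psi$ for paths in $\Omega$. All comparisons in the rest of the proof are made after truncating from below at $\ln\tau$. Concatenating paths with the two ascents shows that $h(x,x')$ is within $2\omega^5$ of $\min\{\Psi(x),\Psi(x'),h(v,v')\}$. By the claim, replacing $h(v,v')$ by $W$ changes this minimum by at most $\nu/10$. By (5.1), replacing $\Psi$ by $\Phi$ in the minimum costs $\nu/10$, and $h(x,x')$ is within $\nu/10$ of $\ln H(x,x')$. The total error in the logarithm, including rounding, is less than $\nu$. ∎

# Chapter 6. Inference scenarios

## 6.1 Labeling the clusters of SVDD

Let $\{g\ge t^*\}$ be the region enclosed by the SVDD sphere. Support vectors lie on or outside the sphere, so $t^*\ge g(x_i)\ge\beta_i$ for every $i$. Hence $t^*\ge1/n$.

**Corollary 6.1.** *Let $t\ge1/n$, for example $t=t^*$, and let a list of points be included in the input. In randomized time $(B/\nu)^{O(1)}n^{O(\log\log n)}$ one can partition the list so that, with probability at least $0.97$:*

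- *points in one component of $\{g\ge e^\nu t\}$ receive the same label;*
- *distinct points with the same label lie in one component of $\{g\ge e^{-\nu}t\}$.*

**Proof** Apply Theorem 5.4 with $\tau=1/(3n)$. Join the pairs with $\hat H\ge t$ and take connected components. A pair with $H\ge e^\nu t$ is joined. A joined pair has $H\ge e^{-\nu}t$, because $e^{-\nu}t>\tau$. ∎

## 6.2 Releasing merge heights privately

Suppose a user submits $Q$ public pairs of points. Assume that changing one training record changes $g$ by at most $\Delta<1$ everywhere. For equal weights, $\Delta=1/n$ suffices.

**Corollary 6.2.** *For $\epsilon,\delta\in(0,1)$, the $Q$ merge heights can be released with $(\epsilon,\delta)$-differential privacy. With probability at least $1-\delta$, each has error at most $2\Delta$ plus Laplace noise of scale $3Q\Delta/\epsilon$, in any dimension. This takes $O(\log(2Q/\delta))$ runs of Theorem 5.4 with $\tau=\Delta$ and $\nu=\Delta/2$.*

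**Proof** Taking medians, all estimates are within $\Delta$ of $\max\{H,\Delta\}$ except with probability $\delta/4$. The quantity $\max\{H,\Delta\}$ changes by at most $\Delta$ between neighboring datasets. Any two successful vectors of estimates therefore differ by at most $3Q\Delta$ in $\ell_1$. The Laplace mechanism [7] gives likelihood ratio at most $e^\epsilon$ between the two output distributions conditioned on success. Removing the conditioning adds at most $(1+e^\epsilon)\delta/4\le\delta$. ∎

# Chapter 7. Optimality of the running time

We use the randomized form of the exponential time hypothesis [12]: no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $2^{o(N)}$.

**Theorem 7.1.** *(Lower bound) Assume this hypothesis, fix $\alpha>0$, and let $\nu=n^{-\alpha}$. No randomized algorithm running in time $n^{o(\log\log n)}$ solves either of the following tasks with probability at least $0.9$.*

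*(a) Estimate $\max\{H(x_1,x_2),1/n\}$ within a factor $e^{\nu}$.*

*(b) Find $x$ with $g(x)\ge e^{-\nu}\max g$.*

*This holds even for equal weights, dimension $O(\log n)$, and coordinates of $O(\log n)$ bits.*

**Proof** Take a 3-CNF formula with $N$ variables, $N$ large, and at most $8N^3$ clauses. Let $q=2^{\lfloor(\log_2N)/3\rfloor}$. Split the variables into $k=\lceil N/\log_2q\rceil$ blocks of $\log_2q$ variables, padding the last block. Number the assignments of each block by $0,\dots,q-1$. Put $d=k+1=\Theta(N/\log N)$.

*Encoding the formula.* The Fejér polynomials

$$E_j(t)=q^{-2}\Big|\sum_{l=0}^{q-1}e^{\mathrm il(t-2\pi j/q)}\Big|^2\qquad(0\le j<q)$$

are nonnegative, sum to one, and satisfy $E_j(2\pi j/q)=1$. The absolute values of the Fourier coefficients of each sum to one.

For $y\in\mathbb R^k$, give block $a$ the assignment $j$ with probability $E_j(y_a)$, independently over blocks. Let $U(y)$ be the expected number of violated clauses. If the formula is satisfiable, then $U(y^*)=0$ for some $y^*\in[0,2\pi]^k$. Otherwise $U\ge1$ everywhere.

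On $\mathbb R^d$, set $P(y,s)=U(y)\cos^2s$ for task (a), and $P(y,s)=U(y)$ for task (b). Each clause involves at most three blocks. So $P$ is a trigonometric polynomial whose frequencies satisfy $\|\lambda\|^2\le3q^2+4$, and whose coefficients have absolute sum at most $8N^3q^3\le8N^4$.

*Building the kernel support.* Multiply the coefficient of each frequency $\lambda$ by $e^{\|\lambda\|^2/2}$, and call the result $\tilde P$. For a standard Gaussian vector $\gamma$, we have $\mathbb E\tilde P(x+\gamma)=P(x)$. Put

$$\kappa=\big(16N^4e^{2q^2+2}\big)^{-1}=e^{-O(N^{2/3})},$$

so that $|\kappa\tilde P|\le1/2$. Let $\mu$ be the probability measure with density proportional to $1-\kappa\tilde P$ on the ball of radius $20\sqrt d$. Then

$$g_\mu(x):=\int K(x,z)\,d\mu(z)=c\,\mathbb E\big[1-\kappa\tilde P(x+\gamma);\ \|x+\gamma\|\le20\sqrt d\big]$$

for a constant $c$. The ball has volume at most $(2\pi e)^{d/2}20^d$, so $c\ge50^{-d}$.

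The integrand is positive, so $g_\mu\le c(1-\kappa P)$ everywhere. For $\|x\|\le7\sqrt d$, the difference is at most $\frac32c\Pr[\|\gamma\|>13\sqrt d]\le\frac32ce^{-72d}\le c\kappa/100$.

Draw $n=\lceil(1000\cdot50^d/\kappa)^2\rceil$ points from $\mu$ by rejection sampling, and give them equal weights. The expected squared distance between $g$ and $g_\mu$ in the kernel space is at most $1/n$, and the kernel norm dominates the uniform norm. Thus $\|g-g_\mu\|_\infty\le10/\sqrt n\le c\kappa/100$ with probability at least $0.99$.

Replace two sample points by $x_1=(0,\pi/2)$ and $x_2=(0,-\pi/2)$, and round all coordinates to $O(\log n)$ bits. The effect on $g$ and on $H(x_1,x_2)$ is $O(1/n)$. With room for these errors,

$$g\le c\,(1-\kappa P+\kappa/10)\ \text{ on }\mathbb R^d,\qquad g\ge c\,(1-\kappa P-\kappa/10)\ \text{ on }\{\|x\|\le7\sqrt d\}.\tag{7.1}$$

Since $\log n=\Theta(N/\log N)$, we also have $\nu\le\kappa/20$ and $1/n\le c/2$ for large $N$.

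*Task (a).* If the formula is satisfiable, $P$ vanishes on the polygonal path from $x_1$ through $(y^*,\pi/2)$ and $(y^*,-\pi/2)$ to $x_2$. By (7.1), $H(x_1,x_2)\ge c(1-\kappa/10)$. If it is unsatisfiable, every path crosses the hyperplane $s=0$, on which $P\ge1$. Then $H(x_1,x_2)\le c(1-9\kappa/10)$. In both cases $|g(x_1)-c|\le c\kappa/10$. Comparing the estimate with $(1-\kappa/2)g(x_1)$ therefore decides satisfiability.

*Task (b).* If the formula is satisfiable, the returned point $(y,s)$ has $g\ge e^{-\nu}c(1-\kappa/10)$. By (7.1), $U(y)\le1/4$. Otherwise $U(y)\ge1$. Evaluating $U(y)$ decides satisfiability.

The reduction takes time $n^{O(1)}=2^{o(N)}$, and $\log n\log\log n=\Theta(N)$. An algorithm with time $n^{o(\log\log n)}$ would thus decide 3-SAT in time $2^{o(N)}$. ∎

Equal weights give the Parzen estimator [22], which is also the SVDD solution when the dual variables are bounded by $1/n$. Theorem 7.1(a) concerns merge heights. It does not assert hardness at the single level $t^*$ selected by SVDD.

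# Chapter 8. Conclusion

## 8.1 Conclusion

Above inverse polynomial levels, and to inverse polynomial relative error, the cluster tree of a Gaussian kernel support can be computed in randomized time $B^{O(1)}n^{O(\log\log n)}$ in every dimension. The same bound holds for maximizing $g$. Under the randomized exponential time hypothesis, the exponent is optimal up to a constant factor, and the hardness already appears in dimension $O(\log n)$.

## 8.2 Future Work

Our bounds do not determine the complexity at constant relative error. The cost of computing exact basins of the gradient flow also remains open. Finally, Algorithm 1 samples support vectors, so the data holder must run it. It would be useful to know whether the same guarantee can be obtained from a privately published support function such as that of [23].
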